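# Nearly Matching Reconstruction Bounds for Invertible Residual Networks on Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** LR2Flow downscales an image by applying a tight frame $W=(W_L^\top,W_H^\top)^\top$ and an invertible network, and then keeping $d$ coordinates. We study its least mean squared reconstruction error when the network has $M$ residual blocks with arbitrary $L$-Lipschitz branches and the discarded coordinates are set to zero. Put $\kappa=\big(\frac{1+L}{1-L}\big)^M$. For images in $[0,1]^n$ with density at most $b^n$ and $n\ge 3d$, we prove that the error per pixel is at least
$$10^{-5}b^{-3}\big(\kappa^{2d}\det(I-L^2W_LW_L^\top)\big)^{-1/(n-d)}$$
if $M=1$ or the frame is an orthonormal basis. For $L\ge0.9$, bounded $n/d$ and $n\ge(\log_2\kappa)^4$, we construct networks that attain this rate up to a power of $\log\kappa$. The construction covers every frame with linearly dependent high-pass rows and, with an extra error $O(\log\kappa/n)$, every orthonormal basis. For $\times2$ rescaling of sufficiently large images, with $M$ fixed and $L\to1$, the optimal exponent of $1-L$ is therefore $(2M-1)/3$ for every orthonormal basis and $2M/3$ for the periodic linear B-spline frame. No tight frame does better. In this sense redundancy is worth half a block, and for a single block it doubles the exponent.

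## 1. Introduction

Invertible rescaling stores a large image as a small one and recovers it by running a network backwards [2]. Bao, Pang, Shen, Zheng and Zou [1] improved such models by replacing the usual orthonormal wavelet basis with a redundant tight frame. Their model, LR2Flow, leads to a quantitative question: *how small can the reconstruction error be, and how much of the gain can be due to redundancy?*

Let $x\in\mathbb R^n$ be an image. Let $W=(W_L^\top,W_H^\top)^\top\in\mathbb R^{N\times n}$ satisfy $W^\top W=I$, where $W_L$ has $d$ rows. An invertible map $\mathcal F$ of $\mathbb R^N$ defines the downscaling and upscaling operators
$$\varphi(x)=[\mathcal F(Wx)]_{1:d},\qquad \psi(y)=W^\top\mathcal F^{-1}(y,0).$$
The analysis in [1] treats one block. For an affine coupling block the optimal error is $\mathbb E\|x-\mathbb E[x\mid W_Lx]\|^2$. This depends only on $\ker W_L$, so it does not separate frames from bases. For an invertible residual block, [1] gives an upper bound in terms of the conditional variance of $W_Hx$, with no lower bound. Compositions of blocks are left open.

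We give nearly matching bounds for residual blocks. The quantity that governs them is
$$\mathcal R=\big(\kappa^{2d}\det G\big)^{-1/(n-d)},\qquad \kappa=\Big(\frac{1+L}{1-L}\Big)^M,\qquad G=I_d-L^2W_LW_L^\top. \tag{1.1}$$
Here $M$ is the number of blocks and $L$ bounds the Lipschitz constants of their residual branches.

Theorem 3.1 shows that the error per pixel is at least of order $\mathcal R$, for data of bounded density and $n\ge3d$, if $M=1$ or $N=n$. Theorem 3.2 attains $\mathcal R$ up to logarithmic factors when $L\ge0.9$, $n/d\geq 3$ is bounded and $n\ge(\log_2\kappa)^4$. It applies to frames with dependent high-pass rows, and to orthonormal bases with a small additive term. In these regimes the frame affects the rate through one determinant, and conditional variance plays no part.

The determinant has a geometric source. The inverse of a block can stretch distances by $(1-L)^{-1}$. With an orthonormal basis, however, the reconstructions form a graph over the low-pass coefficients with slope at most $L/\sqrt{1-L^2}$, which is only the square root of that stretch. With a redundant frame, the decoder can move far in $\ker W^\top$ without changing the image, and this lets it use the full stretch.

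**Notations.** We write $m=n-d$, $\eta=1-L^2$, $\Lambda=\log_2\kappa$, and
$$\rho=\Big(\frac{1-L}{1+L}\Big)^{M-1},\qquad \omega=(1-L)\rho=\frac{1+L}{\kappa}.$$
The norm $\|\cdot\|$ is Euclidean. The symbol $\Delta$ denotes the difference between the values of a quantity at two arguments. The letter $C$ denotes constants that depend only on an upper bound $r$ for $n/d$.

## 2. Related Work

Invertible residual networks were introduced by Behrmann et al. [3]. Zhang et al. [4] showed that doubling the dimension by zero padding removes obstructions to representing Lipschitz homeomorphisms. Ahn et al. [5] described residual blocks through monotone operators, and Arndt et al. [6] studied the limit $L\to1$ for inverse problems. We use the monotone description, but these works do not give rates for a bottleneck. Medina and Lam [7] proved sharp bounds on the derivative of the reconstruction for autoencoders that apply one forward map twice. They also use a translation to separate encoding states from decoding states, as we do in Appendix C.

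For general autoencoders, Kvalheim and Sontag [8] showed that topological obstructions can be confined to sets of small measure. Wu and Verdú [9] studied almost lossless compression with Lipschitz decoders. Cohen et al. [10] compared Lipschitz encoder–decoder pairs with metric entropy. Their Hilbert space upper bound loses a constant factor in the latent dimension, which would change the exponents studied here. Our covering argument and our use of Lipschitz extension follow their approach.

Our code combines known devices:

- digit interleaving, discussed for analog communication by Shannon [11] and used with protective gaps in [12];
- hiding data inside dithered quantization cells [13];
- correcting sparse errors over the reals [14].

The new points are the determinant bound and the realization of such a code by residual blocks with only a logarithmic loss.

## 3. The Residual LR2Flow Model

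We first specify the networks and then state the bounds. Proofs are in the appendices.

### 3.1. The Hypothesis Space

For $M\ge1$ and $0<L<1$, let
$$\Theta_{M,L}=\{(\mathrm{Id}+\phi_M)\circ\cdots\circ(\mathrm{Id}+\phi_1)\mid \phi_j:\mathbb R^N\to\mathbb R^N,\ \mathrm{Lip}(\phi_j)\le L\}.$$
For $M=1$ this is the residual class analyzed in [1]. As in that analysis, the branches are arbitrary Lipschitz maps, there are no normalization layers, and the low-resolution image is not quantized. For an image distribution $q$, define
$$e^*=\inf_{\mathcal F\in\Theta_{M,L}}\mathbb E_{q(x)}\|x-\psi(\varphi(x))\|^2 .$$
Setting the latent variable to zero is the inference rule of [1]. Remark 3.4 discusses positive temperature.

### 3.2. Reconstruction Error Analysis

We begin with the limits on any improvement.

**Theorem 3.1.** *Let $n\ge3d$, and let $q$ be a distribution on $[0,1]^n$ with density at most $b^n$. Put $c=10^{-5}b^{-3}$.*

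*(a) If $M=1$ or $N=n$, then $e^*\ge c\,n\mathcal R$.*

*(b) For every $M$ and every tight frame, $e^*\ge c\,n\,\kappa^{-2d/(n-d)}$.*

The proof is in Appendix A. The uniform distribution has $b=1$. Any distribution of 8-bit images, spread uniformly over the quantization cells, has $b\le256$.

The next theorem shows that the rate $\mathcal R$ can be reached. It needs no density.

**Theorem 3.2.** *Let $3d\le n\le rd$, $0.9\le L<1$ and $n\ge\Lambda^4$. Let $q$ be any distribution on $[0,1]^n$.*

**Case I: redundant frames.** *If the rows of $W_H$ are linearly dependent, then*
$$e^*\le C\Lambda^{20}\,n\mathcal R .$$

**Case II: orthonormal bases.** *If $N=n$, then*
$$e^*\le C\Lambda^{20}\,n\mathcal R+C\Lambda .$$

Appendix B constructs a code, and Appendix C realizes it by a network. Case I includes every frame with $N>n+d$. Any other frame falls under Case I once a single zero row is appended to $W_H$, and this does not change $\mathcal R$. The additive term in Case II is absorbed when $n\mathcal R\ge1$.

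**Remark 3.3.** The bound for one residual block in [1] is
$$\frac{\inf_f\big(\mathbb E\|(\mathbf 1_d+f(W_Lx))^2\|^2\big)^{1/2}}{(1-L)^2}\,\big(\mathbb E\|\mathrm{Var}[W_Hx\mid W_Lx]\|_F^2\big)^{1/2},$$
with the infimum over $L$-Lipschitz maps $f$. As printed, it allows $f\equiv-\mathbf 1_d$ and equals zero, which Theorem 3.1 rules out. The residual branch used in its proof is $L$-Lipschitz only if $\|f\|_\infty\le L$. With that restriction, the first factor is at least $\sqrt d$ for every $L$. In contrast, $\mathcal R$ tends to zero as $L\to1$.

**Remark 3.4.** The proof of Theorem 3.1 works with any fixed latent vector in place of $0$. The theorem therefore also holds for an independently sampled latent vector.

For $M=1$, sampling from $\mathcal N(0,\sigma^2I)$ forces an error of at least $m\sigma^2/4$. Indeed, a block satisfies $\langle\Delta p,\Delta\mathcal F(p)\rangle\ge\frac12\|\Delta\mathcal F(p)\|^2$. For a unit vector $\xi\in\ker W_L$, the vector $W\xi$ is a unit latent direction. Along it, the $\xi$-component of the reconstruction grows at rate at least $\frac12$, so that component has conditional variance at least $\sigma^2/4$ given $x$. Now sum over $m$ orthonormal such vectors.

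## 4. Applications

### Image rescaling

Consider $\times2$ rescaling of $2p\times2p$ images, so that $d=p^2$ and $n=4d$. The linear B-spline frame [15] used in [1] consists of the tensor products of the filters
$$\tfrac14(1,2,1),\qquad \tfrac14(-1,2,-1),\qquad \tfrac{\sqrt2}4(1,0,-1),$$
followed by decimation. We use periodic boundary conditions, where [1] uses reflection, and scale the filters so that $W^\top W=I$.

**Corollary 4.1.** *Let $n=4d$, $0.9\le L<1$ and $n\ge\Lambda^4$. Let $q$ and $c$ be as in Theorem 3.1. Every orthonormal basis satisfies*
$$c\,(\kappa^2\eta)^{-1/3}\le e^*/n\le C\Lambda^{20}(\kappa^2\eta)^{-1/3}+C\Lambda/n .$$
*The B-spline frame satisfies*
$$c\,\kappa^{-2/3}\le e^*/n\le C\Lambda^{20}\kappa^{-2/3},$$
*and this last lower bound holds for every tight frame.*

*Proof.* For an orthonormal basis, $G=\eta I$. For the B-spline frame, $W_H$ has $2n$ rows, so Case I applies. The eigenvalues of $W_LW_L^\top$ are $\nu_j\nu_{j'}$ for $0\le j,j'<p$, where $\nu_j=1-\frac12\sin^2(\pi j/p)$. Moreover,
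$$1-L^2\nu_j\nu_{j'}\ge\max\{\eta,\tfrac12\sin^2(\pi j/p)\},\qquad \prod_{j=1}^{p-1}\sin(\pi j/p)=p\,2^{1-p}.$$
Hence $(\det G)^{1/d}\ge\eta^{1/p}/8\ge1/16$, because $p\ge\Lambda$ and $\eta\ge2^{-\Lambda}$. Apply Theorems 3.1 and 3.2. ∎

Fix $M$ and $b$, and let $L\to1$ with $n\ge\kappa$. The additive term is then absorbed, and the optimal errors per pixel are as follows, up to powers of $\log\frac1{1-L}$.

| Transform | One block | $M$ blocks |
|---|---|---|
| Any orthonormal basis | $(1-L)^{1/3}$ | $(1-L)^{(2M-1)/3}$ |
| Linear B-spline frame | $(1-L)^{2/3}$ | $(1-L)^{2M/3}$ |

An extra block adds $2/3$ to the exponent, and the best frame adds $1/3$. If instead $L\geq0.9$ is fixed and $M\to\infty$ with $n\ge\kappa$, both transforms give the same exponential rate $\kappa^{-2/3}$, up to powers of $M$.

### Frame design

The number of frame vectors does not by itself determine the gain.

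**Corollary 4.2.** *Let $M=1$, and let $q$, $c$, $n$ be as in Theorem 3.1. Put $\varrho=\operatorname{rank}(I-W_LW_L^\top)$. Then $\varrho\le\min\{d,N-n\}$ and*
$$e^*/n\ge\tfrac c3\,(1-L)^{(d+\varrho)/(n-d)} .$$

*Proof.* The matrix $I-W_LW_L^\top$ is a principal submatrix of the projection $I-WW^\top$, which has rank $N-n$. The eigenvalues of $G$ are at most $1$, and $d-\varrho$ of them equal $\eta$. Insert $\det G\le\eta^{d-\varrho}$, $\eta\le2(1-L)$ and $\kappa\le2/(1-L)$ into Theorem 3.1(a). ∎

For one block, then, a frame with orthonormal low-pass rows obeys the same exponent bound as a basis, however many high-pass rows it has. This includes a basis padded with zeros. The B-spline frame gains because its decimated low-pass filters are not orthonormal.

## 5. Conclusion

Under the hypotheses of Section 3, we have determined the optimal error of residual LR2Flow networks up to logarithmic factors. This covers one block on any frame with dependent high-pass rows. It also covers any number of blocks on the B-spline frame and, when $n\mathcal R\ge1$, on an orthonormal basis.

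For $M\ge2$ and a general frame, our bounds still differ by the factor $(\det G)^{-1/(n-d)}\le\eta^{-d/(n-d)}$, in addition to logarithms. The factor $\Lambda^{20}$ makes the separation asymptotic. We make no claim about the gain at practical values of $L$, or about the networks that training finds.

## Appendix A. Proof of Theorem 3.1

**Lemma A.1.** *Let $q$, $c$, $n$ be as in Theorem 3.1. Let $\hat x(x)\in\mathbb R^n$ and $t(x)\in\mathbb R^d$ be continuous. Suppose that a symmetric matrix $K\succeq I$ satisfies, for all pairs of arguments,*
$$\|\Delta\hat x\|\le\|K\Delta t\|,\qquad \|\Delta t\|\le2\|\Delta x\|+\|\Delta\hat x\| .$$
*Then $\mathbb E\|x-\hat x\|^2\ge c\,n(\det K)^{-2/m}$.*

*Proof.* Since $b\ge1$ and $\det K\ge1$, it suffices to show that $\epsilon^2\ge c(\det K)^{-2/m}$ whenever $0<\epsilon\le1$ and $\mathbb E\|x-\hat x\|^2\le\epsilon^2n$.

The set $\Omega=\{x\in[0,1]^n:\|x-\hat x\|\le2\epsilon\sqrt n\}$ has probability at least $3/4$. On $\Omega$ we have $\|\Delta\hat x\|\le5\sqrt n$, and hence $\|\Delta t\|\le7\sqrt n$.

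Choose a maximal family of points $x_j\in\Omega$ whose images $Kt(x_j)$ are more than $\epsilon\sqrt n$ apart. The balls of radius $\epsilon\sqrt n/2$ about these images are disjoint. As $K\succeq I$, they lie in the image under $K$ of a ball of radius $7.5\sqrt n$. The family therefore has at most $(15/\epsilon)^d\det K$ members.

Each $x\in\Omega$ lies within $3\epsilon\sqrt n$ of some $\hat x(x_j)$. A ball of this radius has volume at most $(3\epsilon\sqrt{2\pi \mathrm e})^n\le(13\epsilon)^n$. Thus
$$\tfrac34\le(13b\epsilon)^n(15/\epsilon)^d\det K .$$
Solve for $\epsilon^2$, using $2n/m\le3$, $2d/m\le1$ and $m\ge2$. ∎

*Proof of Theorem 3.1.* Fix $\mathcal F\in\Theta_{M,L}$, and put $y=\varphi(x)$ and $\hat x=\psi(y)$. Each block multiplies distances by a factor in $[1-L,1+L]$. Part (b) follows from Lemma A.1 with $t=y/(1+L)^M$ and $K=\kappa I$.

*Part (a) for $M=1$.* Put $p=\mathcal F^{-1}(y,0)$. Squaring $\|(\Delta y,0)-\Delta p\|\le L\|\Delta p\|$ gives
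$$\eta\|\Delta p\|^2+\|\Delta y\|^2\le2\langle\Delta p,(\Delta y,0)\rangle .$$
Write $\Delta p=W\Delta\hat x+w$ with $w\in\ker W^\top$. The projection of $(\Delta y,0)$ onto $\ker W^\top$ has squared norm $\|\Delta y\|^2-\|W_L^\top\Delta y\|^2$. Therefore
$$2\langle w,(\Delta y,0)\rangle-\eta\|w\|^2\le\eta^{-1}\big(\|\Delta y\|^2-\|W_L^\top\Delta y\|^2\big).$$
Combine the two inequalities, multiply by $\eta$, and use $L^2I-W_LW_L^\top\preceq G$. This gives
$$\eta^2\|\Delta\hat x\|^2\le2\eta\langle W_L\Delta\hat x,\Delta y\rangle+\langle\Delta y,G\Delta y\rangle\le\big\|G^{1/2}(\Delta y+\eta G^{-1}W_L\Delta\hat x)\big\|^2 .$$
Since $G\succeq\eta I$ and $\|W_L\|\le1$, Lemma A.1 applies with
$$t=y+\eta G^{-1}W_L\hat x,\qquad K=G^{1/2}/\eta .$$
Finally, $\eta\ge1/\kappa$, so $(\det K)^{-2/m}\ge\mathcal R$.

*Part (a) for $N=n$.* Let $p=(\mathrm{Id}+\phi_M)^{-1}(y,0)$, and split it as $(p_L,p_H)\in\mathbb R^d\times\mathbb R^m$. Then $p_H$ is the last part of $-\phi_M(p)$. Hence $\|\Delta p_H\|\le L\|\Delta p\|$, that is, $\eta\|\Delta p\|^2\le\|\Delta p_L\|^2$.

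Because $W$ is orthogonal, $p$ is the image of $W\hat x$ under the first $M-1$ blocks. So $t=p_L/(1+L)^{M-1}$ satisfies
$$\|\Delta t\|\le\|\Delta\hat x\|\le\frac{\|\Delta t\|}{\rho\sqrt\eta}.$$
Apply Lemma A.1 with $K=(\rho\sqrt\eta)^{-1}I$. Since $(\rho\sqrt\eta)^{-1}\le\kappa\sqrt\eta$ and $G=\eta I$, the claim follows. ∎

## Appendix B. Construction of the Code

Assume the hypotheses of Theorem 3.2. If $\Lambda$ is bounded in terms of $r$, the identity network proves the theorem, since its error is at most $n$ and $\mathcal R\ge1/\kappa$. We therefore take $\Lambda$ sufficiently large in terms of $r$. Put $\lambda=\Lambda^{-4}$, so that $\lambda n\ge1$ and $\omega\le\lambda/100$.

We use three published results.

- A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant [16]. So does a real-valued Lipschitz function on a subset of any pseudometric space [17].
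- For $1\le k<m'$, there is a subspace of $\mathbb R^{m'}$ of codimension $k$ on which $\|z\|\le C_0\sqrt{(1+\log(m'/k))/k}\,\|z\|_1$, where $C_0$ is absolute [18].
- A sum $X$ of independent indicators satisfies $\mathbb P(X\ge s)\le2^{-s}$ for $s\ge6\,\mathbb EX$ [19].

Set $m'=m+\lceil m/\Lambda\rceil$.

**Lemma B.1.** *There are a linear isometry $A:\mathbb R^m\to\mathbb R^{m'}$ and a $C\Lambda$-Lipschitz map $\mathcal D$ from $\mathbb R^{m'}$ to the ball $\{\|v\|\le\sqrt n\}$ with the following property. If $\|v\|\le\sqrt n$ and $e$ has at most $n/(C\Lambda^2)$ nonzero entries, then $\mathcal D(Av+e)=v$.*

*Proof.* By [18], choose $A$ with $\|Av\|_1\ge\theta\sqrt{m'}\|v\|$, where $\theta=1/(C\Lambda)$. If $e$ is supported on a set $I$ with $|I|\le\theta^2m'/4$, then
$$\sqrt{m'}\,\|Av+e\|\ge\|(Av)_{I^c}\|_1\ge\big(\theta\sqrt{m'}-\sqrt{|I|}\big)\|v\|\ge\tfrac12\theta\sqrt{m'}\,\|v\| .$$
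Apply this to differences. It shows that $Av+e\mapsto v$ is well defined and $2/\theta$-Lipschitz when $e$ has at most $\theta^2m'/8$ nonzero entries. Extend this map, and project onto the ball. ∎

The next proposition hides $v\in\mathbb R^m$ in a small perturbation $\tau$ of $u\in\mathbb R^d$.

**Proposition B.2.** *Let $K=\mathrm{diag}(K_1,\dots,K_d)$ with $\omega^{-1/2}\le K_i\le\omega^{-1}$. There are $h,\mu\in(0,\frac12]$ such that*
$$\Lambda^{20}/\kappa\le h^2\le16\Lambda^{20}(\det K)^{-2/m},$$
*and such that $\mu=h^2$ and $h\ge1/K_1$ if all $K_i$ are equal. For every distribution of $(u,v)$ on the ball of radius $\sqrt n$, there are maps $\tau:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^m$ with the following properties.*

*(a) $\|\tau-u\|_\infty\le h$.*

*(b) $\lambda\langle\Delta\tau,\lambda\Delta\tau-\Delta u\rangle\le\frac\mu2\|\Delta v\|^2$.*

*(c) $\|\Delta g(t)\|\le\frac\lambda5\|K\Delta t\|$ and $\|g(t)\|\le\sqrt n$.*

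*(d) $\mathbb E\|v-g(\tau(u,v))\|^2\le2h^2n$.*

*Proof.* **Step 1: parameters.** Put
$$\mathcal K=\log_2\det K,\qquad J=\lfloor\mathcal K/m'\rfloor,\qquad \alpha_i=\frac{m'\log_2K_i}{\mathcal K},\qquad \alpha=\min\{2,\min_i\alpha_i\},$$
$$h=\Lambda^{10}2^{-J},\qquad \mu=h^2\,2^{(2-\alpha)J}.$$
The numbers $\log_2K_i$ lie in $[(\Lambda-1)/2,\Lambda]$ and are within a factor $2$ of each other. Also $2d\le m'\le2rd$. Hence
$$1\le\alpha_i\le4r,\qquad \sum_i\alpha_i=m',\qquad 2^{\alpha_iJ}\le K_i,\qquad \Lambda/C\le J\le\Lambda/2 .$$
We have $\mathcal K/m\le\Lambda/2$ and $m'-m\le2m/\Lambda$, so $\mathcal K/m-\mathcal K/m'\le1$. This gives $4^{-J}\le16(\det K)^{-2/m}$. Both $h$ and $\mu$ are at most $\Lambda^{20}2^{-J}\le\frac12$. If the $K_i$ are equal, then $\alpha=2$. All the claims about $h$ and $\mu$ follow.

**Step 2: allocation of digits.** We distribute the first $J$ binary digits of $m'$ *sources* among $d$ *outputs*. Digit $j$ of a source is said to have *level* $j$.

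Tile $[0,m')$ by consecutive half-open intervals of lengths $\alpha_1,\dots,\alpha_d$. Write $l\sim i$ if $[l-1,l)$ meets the $i$th interval. Each source $l$ meets at most two outputs, and each output meets at most $4r+2$ sources.

A source that meets one output gives it all its digits. Suppose that a source meets outputs $i$ and $i+1$, and that its overlap with $i$ has length $f$. Its digit $j$ goes to $i$ if $\lfloor jf\rfloor>\lfloor(j-1)f\rfloor$, and to $i+1$ otherwise.

The number of digits of level at most $j$ given to output $i$ then differs from $\alpha_ij$ by less than $1$. Indeed, the source shared on the left contributes an excess in $[0,1)$, and the source shared on the right contributes a deficit in $[0,1)$.

Place the digits of output $i$ in slots $k=1,2,\dots$ in order of level. If slot $k$ holds a digit of level $j$, then
$$\alpha_i(j-1)<k<\alpha_ij+1. \tag{B.1}$$
At most $\ell=\lceil\Lambda\rceil+1$ slots are used. Give slot $k$ the weight $2^{-k}(\ell+1-k)/(2\ell)$, and let $\chi_i\in[0,\frac12]$ be the weighted sum of the digits. If two digit strings first differ in slot $k$, summing the geometric tails gives
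$$2^{-k}/(2\ell)\le|\Delta\chi_i|\le2^{-k}. \tag{B.2}$$

**Step 3: the encoder.** Fix shifts $\vartheta_i\in[0,1]$ and $\vartheta'_l\in[0,\frac12]$, to be chosen in Step 5. With $T=\Lambda^2$, define the sources by
$$z_l=\frac{(Av)_l+T}{4T}+\vartheta'_l .$$
Call source $l$ *regular* if $|(Av)_l|\le T$ and $\operatorname{dist}(2^jz_l,\mathbb Z)\ge\lambda$ for $1\le j\le J$. In that case $z_l\in(0,1)$. Call $u_i$ *regular* if $\operatorname{dist}(u_i/h+\vartheta_i,\mathbb Z)\ge\lambda$.

Let $\mathcal A_i$ be the set of $(u,v)$ for which $u_i$ and all sources $l\sim i$ are regular. On $\mathcal A_i$, set
$$\tau_i=h\big(\lfloor u_i/h+\vartheta_i\rfloor-\vartheta_i+\chi_i\big),$$
so that $-h\le\tau_i-u_i\le h/2$. We claim that any two points of $\mathcal A_i$ satisfy
$$\lambda\Delta\tau_i(\lambda\Delta\tau_i-\Delta u_i)\le\frac\mu4\sum_{l\sim i}|\Delta(Av)_l|^2. \tag{B.3}$$

Suppose first that the integer parts differ. Then $|\Delta u_i|\ge2\lambda h$, and $\Delta\tau_i$ has the same sign as $\Delta u_i$. Moreover $|\Delta\tau_i|\le|\Delta u_i|+\frac32h\le|\Delta u_i|/\lambda$. The left side of (B.3) is therefore nonpositive.

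Suppose next that the integer parts agree. The left side is then at most $2\lambda h^2|\Delta\chi_i|$, and we may assume $\Delta\chi_i\ne0$. Let the first differing slot hold digit $j$ of source $l$. Regularity gives $|\Delta z_l|\ge2\lambda2^{-j}$, so $|\Delta(Av)_l|^2\ge64\lambda4^{-j}$. By (B.1) and (B.2),
$$2\lambda h^2|\Delta\chi_i|\le2\lambda h^2\,2^{-\alpha(j-1)}\le8\lambda\mu4^{-j}\le\tfrac\mu8|\Delta(Av)_l|^2 .$$
This proves the claim.

Inequality (B.3) says exactly that $2\lambda\tau_i-u_i$ is $1$-Lipschitz for the pseudometric
$$\Big(|\Delta u_i|^2+\mu\sum_{l\sim i}|\Delta(Av)_l|^2\Big)^{1/2}.$$
Extend this function to all $(u,v)$, and clip it between the two $1$-Lipschitz functions $2\lambda(u_i\pm h)-u_i$. This defines $\tau_i$ everywhere, leaves it unchanged on $\mathcal A_i$, and preserves (B.3). The clipping gives (a). Summing (B.3) over $i$ gives (b), since each source occurs at most twice.

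**Step 4: the decoder.** Consider the discrete set of numbers $h(\nu-\vartheta_i+\chi_i)$, where $\nu\in\mathbb Z$ and $\chi_i$ comes from any digit string. By (B.2), the digit in slot $k$ is a $(2\ell2^k/h)$-Lipschitz function on this set. Extend it to $\mathbb R$ by linear interpolation.

For $t\in\mathbb R^d$, let $\hat z_l(t)$ be the sum over $j\le J$ of $2^{-j}$ times digit $j$ of source $l$, read from the appropriate $t_i$ by these functions. By (B.1) and $\alpha_i\ge1$, the slot $k$ of such a digit satisfies $2^{k-j}\le2K_i2^{-J}$. Hence
$$|\Delta\hat z_l|\le4J\ell\Lambda^{-10}\sum_{i\sim l}K_i|\Delta t_i|,\qquad\text{and so}\qquad \|\Delta\hat z\|\le C\Lambda^{-8}\|K\Delta t\| .$$
Define
$$g(t)=\mathcal D\big(4T(\hat z(t)-\vartheta')-T\mathbf 1\big).$$
Then $\|\Delta g\|\le C\Lambda^{-5}\|K\Delta t\|$, which gives (c) for large $\Lambda$.

**Step 5: choice of the shifts.** Draw the shifts independently and uniformly, and fix $(u,v)$ in the ball. At most $n/T^2=\lambda n$ sources have $|(Av)_l|>T$. The other sources and the $u_i$ number at most $2n$. They are irregular independently, each with probability at most $4J\lambda$. Since $\lambda n\ge1$, the tail bound shows that, with probability at least $1-4^{-J}$, at most $49J\lambda n$ items are irregular.

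By Fubini's theorem, we can fix the shifts so that this count holds with probability at least $1-4^{-J}$ over $(u,v)$. When it holds, all but $Cn\Lambda^{-3}$ sources $l$ have $(u,v)\in\mathcal A_i$ for every $i\sim l$. These sources satisfy $|\hat z_l(\tau)-z_l|\le2^{-J}$.

The argument of $\mathcal D$ is then $Av+e+e'$, where $e$ has at most $Cn\Lambda^{-3}$ nonzero entries and $\|e'\|\le4T2^{-J}\sqrt{m'}$. Lemma B.1 gives
$$\|v-g(\tau)\|\le C\Lambda^32^{-J}\sqrt n\le h\sqrt n .$$
On the remaining event the squared error is at most $4n$. Since $4\cdot4^{-J}\le h^2$, (d) follows. ∎

## Appendix C. Proof of Theorem 3.2

We prescribe the network on two families of points, one used for encoding and one for decoding. The following lemma fills in the rest.

**Lemma C.1.** *Consider a family of triples $(P,Q,Z)$ of vectors in $\mathbb R^N$, and put $Y=P+\rho Q$. Suppose that any two triples satisfy*
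$$\langle\Delta P,\Delta Q\rangle\ge0,\qquad \|\Delta Z-\Delta Y\|\le L\|\Delta Y\|. \tag{C.1}$$
*Then some $\mathcal F\in\Theta_{M,L}$ satisfies $\mathcal F(P+Q)=(1+L)^{M-1}Z$ for every triple.*

*Proof.* Put $X_j=(1+L)^jP+(1-L)^jQ$ for $0\le j<M$, and $X_M=(1+L)^{M-1}Z$. For $j<M-1$,
$$X_{j+1}-X_j=L\big((1+L)^jP-(1-L)^jQ\big).$$
The first condition in (C.1) therefore gives $\|\Delta X_{j+1}-\Delta X_j\|\le L\|\Delta X_j\|$. The second gives the same inequality for $j=M-1$, because $X_{M-1}=(1+L)^{M-1}Y$. Thus $X_j\mapsto X_{j+1}-X_j$ is well defined and $L$-Lipschitz. Take $\phi_{j+1}$ to be an extension of it. ∎

*Proof of Theorem 3.2.* **Step 1: coordinates.** By the singular value decomposition, choose orthonormal coordinates $x=(u,v)\in\mathbb R^d\times\mathbb R^m$, and orthonormal coordinates on $\mathbb R^d$, such that $W_Lx=\Gamma u$. Here $\Gamma=\mathrm{diag}(\gamma_i)$ with $0\le\gamma_i\le1$. All images lie in the ball of radius $\sqrt n$.

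Put $s_i^2=1-\gamma_i^2$ and $S=\mathrm{diag}(s_i)$. Write points of $\mathbb R^N$ as $[u,v,w]=W(u,v)+w$, with $w\in\ker W^\top$. Let $By$ be the projection of $(y,0)$ onto $\ker W^\top$. Then
$$(y,0)=[\Gamma y,0,By],\qquad B^\top B=S^2,$$
and the first $d$ coordinates of $[u,v,By]$ are $\Gamma u+S^2y$.

The matrix $G$ is diagonal, with entries $G_i=\eta+L^2s_i^2\in[\eta,1]$. Since $\omega\le\eta$, Proposition B.2 applies to $K=G^{1/2}/\omega$. As $\omega\le2/\kappa$, it gives
$$h^2\le32\Lambda^{20}\mathcal R. \tag{C.2}$$
Let $\tau$ and $g$ be its maps for the distribution of $(u,v)$. Case II will modify this choice slightly. Define the diagonal matrix
$$D=\lambda(\Gamma+LS^2)+\omega(1-\lambda)\Gamma .$$
Its entries satisfy $0.9\lambda\le D_i\le1.26\lambda$.

**Step 2: encoding triples.** For $(u,v)$ in the ball, set
$$P=[\lambda\tau,\mu v,0],\qquad Q=[u-\lambda\tau,(1-\mu)v,0],\qquad Z=P+\omega Q+[0,0,L\lambda B\tau].$$
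For two such triples, property (b) and $\mu\le\frac12$ give $\langle\Delta P,\Delta Q\rangle\ge0$. Also $Z-Y=-L\rho Q+[0,0,L\lambda B\tau]$ is an orthogonal sum, so
$$\|\Delta Z-\Delta Y\|^2\le L^2\big(\rho^2\|\Delta Q\|^2+\|\Delta P\|^2\big)\le L^2\|\Delta Y\|^2 .$$
Thus (C.1) holds for these pairs.

The first $d$ coordinates of $Z$ equal $D\bar t$, where
$$\bar t=\tau+\omega D^{-1}\Gamma(u-\tau).$$
By (a), $\|\bar t-\tau\|\le\omega h\sqrt d/(0.9\lambda)$. Since $\|K\|\le1/\omega$, property (c) gives $\|g(\bar t)-g(\tau)\|\le h\sqrt d$. Together with (d), this yields
$$\|\bar t-u\|\le2h\sqrt d,\qquad \mathbb E\|(u,v)-(\bar t,g(\bar t))\|^2\le Ch^2n. \tag{C.3}$$

**Step 3: decoding triples.** For $t\in\mathbb R^d$, set
$$P=[\lambda t,0,BDt/\eta],\qquad Q=[(1-\lambda)t,g(t),0],\qquad Z=(Dt,0)=[\Gamma Dt,0,BDt].$$
Two such triples satisfy $\langle\Delta P,\Delta Q\rangle=\lambda(1-\lambda)\|\Delta t\|^2\ge0$. With $\lambda'=\lambda+\rho(1-\lambda)$, expansion gives
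$$L^2\|\Delta Y\|^2-\|\Delta Z-\Delta Y\|^2=\sum_ia_i|\Delta t_i|^2-\eta\rho^2\|\Delta g\|^2,$$
where
$$a_i=L^2\lambda'^2-(\lambda'-\gamma_iD_i)^2+L^2s_i^2D_i^2/\eta .$$
Note that $\lambda'\ge\lambda$ and $(1-L)\lambda'\le0.11\lambda$. We bound $a_i$ in two cases.

- If $\gamma_i\ge\frac12$, the first two terms of $a_i$ sum to
$$\big(\gamma_iD_i-(1-L)\lambda'\big)\big((1+L)\lambda'-\gamma_iD_i\big)\ge0.34\cdot0.64\,\lambda^2\ge\lambda^2/5 .$$
The third term is at least $0.81\lambda^2L^2s_i^2/\eta$.
- If $\gamma_i<\frac12$, then $0\le\gamma_iD_i\le\lambda'$. The first two terms sum to at least $-\eta\lambda'^2\ge-0.05\lambda^2/\eta$. The third term is at least $0.49\lambda^2/\eta$.

In both cases $a_i\ge\lambda^2G_i/(5\eta)$. On the other hand, (c) and $\eta\rho\le2\omega$ give
$$\eta\rho^2\|\Delta g\|^2\le\frac{4\lambda^2}{25\eta}\sum_iG_i|\Delta t_i|^2 .$$
So (C.1) also holds for two decoding triples.

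**Step 4: separation of the two families.** It remains to treat mixed pairs. Suppose that $k\in\mathbb R^N$ is a unit vector orthogonal to all the vectors $P,Q,Z$, and that its first $d$ coordinates vanish. Fix $\zeta_0>0$. To *lift* a triple to height $\zeta$, replace it by
$$\Big(P+\tfrac\zeta2k,\quad Q+\tfrac\zeta2k,\quad Z+\tfrac{(1+\rho)(\zeta-\zeta_0)}2k\Big).$$
Lifting leaves $\Delta Z-\Delta Y$ unchanged. It increases both $\langle\Delta P,\Delta Q\rangle$ and $\|\Delta Y\|^2$ by at least $|\Delta\zeta|^2/4$. In particular, Steps 2 and 3 remain valid.

We lift an encoding triple to the height $\zeta=\langle Wx,k\rangle$ of its image $x$, and every decoding triple to height $\zeta_0$. Suppose that the mixed pairs then satisfy (C.1). Lemma C.1 gives a network for which, on the two families,
$$\varphi(x)=(1+L)^{M-1}D\bar t,\qquad \psi\big((1+L)^{M-1}Dt\big)=(t,g(t))+\zeta_0W^\top k. \tag{C.4}$$

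**Case I.** Choose a unit vector $k=(0,k')$ with $W_H^\top k'=0$. It is orthogonal to the ranges of $W$ and $B$, and all images have height $0$. By (C.3), we need decoding triples only for $\|t\|\le2\sqrt n$.

Before lifting, the two families are then bounded, independently of $\zeta_0$. For large $\zeta_0$, all mixed pairs therefore satisfy (C.1). Since $W^\top k=0$, (C.2)–(C.4) give $e^*\le C\Lambda^{20}n\mathcal R$.

**Case II.** Here $\Gamma=I$, $B=0$, all $K_i$ equal $\sqrt\eta/\omega$, and $\mu=h^2$. Set
$$\zeta_0^2=300h^2n+12\Lambda .$$
We take $k=[0,k',0]$ for a unit vector $k'\in\mathbb R^m$. A uniformly random $k'$ satisfies $\mathbb P(|\langle k',a\rangle|>s)\le2\mathrm e^{-ms^2/2}$ for $\|a\|\le1$ [20]. Since $m\ge2n/3$, averaging gives a choice of $k'$ with
$$\mathbb P_q\big(|\langle Wx,k\rangle|>\zeta_0/2\big)\le2\mathrm e^{-\zeta_0^2/12}\le2/\kappa. \tag{C.5}$$
Now write $x=(u,v+\zeta k')$ with $v\perp k'$. Apply Proposition B.2 to the distribution of this pair $(u,v)$, and compose $g$ with the projection onto $k'^\perp$. Properties (a)–(d) are preserved, and all triples are orthogonal to $k$. We use the encoding triples of the points of the ball with $|\zeta|\le\zeta_0/2$, and the decoding triples of all $t\in\mathbb R^d$.

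Consider a mixed pair before lifting, with $\Delta$ denoting encoding minus decoding. Then
$$\langle\Delta P,\Delta Q\rangle=\lambda(1-\lambda)\|\tau-t\|^2+\lambda\langle\tau-t,u-\tau\rangle+\mu\langle v,(1-\mu)v-g(t)\rangle .$$
Completing the square shows that this is at least $-\|u-\tau\|^2-\mu n\ge-2h^2n$.

The decoding triple has $Z=P+\omega Q-[0,\omega g(t),0]$. Hence
$$\Delta Z-\Delta Y=-L\rho\,\Delta Q+[0,\omega g(t),0].$$
The middle component of $\Delta Q$ has norm at most $2\sqrt n$, and $\rho\omega\le2/K_1^2\le2h^2$. It follows that
$$\|\Delta Z-\Delta Y\|^2\le L^2\rho^2\|\Delta Q\|^2+5\rho\omega n\le L^2\|\Delta Y\|^2+14h^2n .$$
For a mixed pair, $|\Delta\zeta|\ge\zeta_0/2$, and $L^2\zeta_0^2/16\ge14h^2n$. So (C.1) holds after lifting.

By (C.3) and (C.4), the images with $|\zeta|\le\zeta_0/2$ contribute at most $C(h^2n+\zeta_0^2)$ to the error.

For any other image, write $\varphi(x)=(1+L)^{M-1}Dt$. The map $\varphi$ is $(1+L)^M$-Lipschitz, and the origin has an encoding triple. Comparing $x$ with the origin gives $\|t\|\le C\sqrt n/\lambda$. By (C.4), the squared error at $x$ is at most $C(\Lambda^8n+\zeta_0^2)$. By (C.5) and $h^2\ge\Lambda^{20}/\kappa$, these images also contribute at most $C(h^2n+\zeta_0^2)$.

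Thus $e^*\le C(h^2n+\Lambda)$, and (C.2) completes the proof. ∎
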